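# Random Symbolic Execution of Constrained Horn Clauses: Sharp Thresholds for Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weiser, Esen and Rümmer recast forward and backward symbolic execution as resolution on constrained Horn clauses (CHCs), and showed that both directions are refutationally complete under fair strategies. We ask whether they remain complete, with probability one, when inferences are drawn at random. Let an available inference whose derivation has size $n$ be drawn with probability proportional to $e^{-f(n)}$, where $f$ is non-decreasing. On linear clauses every $f$ works. Forward execution is almost surely complete for all clause sets if and only if $\sum_n f(n)/n^2$ diverges. Backward execution by hyper-SLD resolution is so if and only if $f(n)/n$ is unbounded. These results hold for every sound subsumption test. The counterexamples are in linear integer arithmetic and have failure probability arbitrarily close to one. We also determine the clause shapes on which forward execution needs no penalty. Finally, we replace hyper-SLD resolution by a rule with linearly many resolvents per goal. This rule is almost surely complete for every $f$ and, under complete subsumption, proves the same clause sets satisfiable as fair hyper-SLD resolution.

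**Keywords:** Constrained Horn clauses, Symbolic execution, Random search, Resolution, Fairness, Explosion

## 1 Introduction

Verifiers often translate a program into constrained Horn clauses (CHCs) that are unsatisfiable exactly when an assertion can fail. Loops give *linear* clauses, with at most one uninterpreted atom in the body. Procedure calls give non-linear ones.

Weiser, Esen and Rümmer [1] describe symbolic execution of such clauses as resolution. Their forward algorithm FE derives facts by unit hyper-resolution. Their backward algorithm BE derives goals by *hyper-SLD resolution*, a rule they introduce to retain completeness in the presence of subsumption. Both algorithms refute every unsatisfiable input if the search is fair, and [1] observes that the strategies of symbolic execution tools carry over to this setting. Many of those strategies, for instance in KLEE [2], are random. This raises the question of the present article: *does random search find an existing refutation with probability one?*

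We consider strategies that draw among all available inferences, giving weight $e^{-f(n)}$ to an inference whose derivation has size $n$. The *penalty* $f$ is non-decreasing, and $f=0$ is uniform search. On linear clauses the answer is always yes. On non-linear clauses, new inferences can appear so quickly that an old one is never drawn.

Our first result is that forward execution is complete for all clause sets exactly when $\sum f(n)/n^2=\infty$. A penalty of order $n/\log n$ therefore suffices, and one of order $n/(\log n)^{1+\varepsilon}$ does not. In particular, no polynomially decaying weight suffices. The threshold is the same for every clause shape that needs a penalty at all.

Our second result is that backward execution has a strictly higher threshold: $f(n)/n$ must be unbounded. Boltzmann sampling, $f(n)=\beta n$, is thus complete forward for every $\beta>0$, and incomplete backward for every $\beta$.

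Our third result is that this backward threshold comes from the hyper-SLD rule and can be removed by changing the rule.

The contributions are:

1. A reduction of almost-sure completeness to the absence of explosion in a random growth process (Section 3).
2. The threshold for FE, for each clause shape separately (Section 4).
3. The threshold for BE (Section 5).
4. A backward calculus with linearly many resolvents per goal that is almost surely complete for every penalty and every sound subsumption test (Section 6).

### 1.1 Motivating Example

Consider the following program.

```c
int g(int x) {
  if (*) return 2*x;
  else   return g(g(2*x + 1));
}
assert(g(1) != 52);
```

Its encoding over linear integer arithmetic (LIA) is

$$P(x,y)\leftarrow y=2x,\qquad P(x,z)\leftarrow P(2x+1,y)\land P(y,z),\qquad \bot\leftarrow P(1,52).$$

Forward execution refutes these clauses in two steps. It derives $P(x,8x+4)$, and then combines the input fact with this one to obtain $P(x,32x+20)$.

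Now let FE choose uniformly among the available inferences. In a derived fact $P(x,y)$, the number $y$ is obtained by appending binary digits to $x$, and these digits spell out the derivation. Hence no fact is ever subsumed, and only one fact violates the goal. A state with $t$ facts has $t^2$ pairs of premises, of which $t-1$ have been used. The one useful inference is available from $t=2$ on. It is *never* chosen with probability

$$\prod_{t\ge2}\Bigl(1-\frac1{t^2-t+1}\Bigr)\approx0.41 .$$

With linear clauses there would be only $O(t)$ choices, and the corresponding product would vanish.

## 2 Preliminaries

### 2.1 Constrained Horn Clauses

The background theory is given by a single structure, such as the integers. Constraints include equations, are closed under Boolean connectives, and have decidable satisfiability.

An input $\mathcal C$ is a finite set of *facts* $H\leftarrow\varphi$, *rules* $H\leftarrow B\land\varphi$ and *goals* $\bot\leftarrow B\land\varphi$. Here $H$ is an uninterpreted atom, $B$ is a conjunction of such atoms (non-empty in a rule), and $\varphi$ is a constraint. Throughout, $r$ is the number of input clauses and $\Delta\ge1$ bounds the number of atoms in a body.

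A *ground atom* is a predicate applied to values, and an interpretation is a set of ground atoms. An assignment satisfying the constraint of a clause gives a *ground instance*, whose body we regard as a set. Facts and goals are *in conflict* if the body of some ground instance of a goal consists of ground instances of the facts.

### 2.2 Derivations

It is convenient to present the calculi of [1] by their derivation trees. The *size* $|D|$ of a derivation $D$ is its number of nodes.

A *forward derivation* is a finite ordered tree labelled with input facts and rules. Each node has one child for each body atom, and the head of the child has the predicate of that atom. The derived fact has the head of the root. Its constraint conjoins the constraints of all nodes, renamed apart, with equations between the arguments of each body atom and those of the matching head. A step of FE places a rule on top of existing derivations.

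A *backward derivation* has an input goal at the root and rules at all other nodes. A body atom may lack a child, in which case it is *open*. The derived goal has the open atoms as its body, and its constraint is formed as before. A step of BE attaches a rule to each member of a non-empty set of open atoms. Plain SLD resolution allows only sets with one element.

### 2.3 Random Search

As in [1], a *subsumption test* is a terminating procedure that takes a set of clauses and a further clause. It reports "subsumed" if the clause belongs to the set, and only if the set entails it. A test is *complete* if it recognizes every entailment between the clauses it is applied to. Disjunctive subsumption is complete for facts and for goals [1, Sect. 7].

A *state* is a finite set of derivations, initially those of size 1. A derivation outside the state is *enabled* if one step produces it from the state. It is a *candidate* if, in addition, its clause is not subsumed by the clauses of the state. A state *has a conflict* if its clauses conflict with the input goals (for FE) or with the input facts (for BE).

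**Definition 1.** A *penalty* is a non-decreasing function $f:\{1,2,\dots\}\to[0,\infty)$. *Random search* with penalty $f$ repeats the following.

- If the state has a conflict, return UNSAT.
- Otherwise, if there is no candidate, return SAT.
- Otherwise, add one candidate $D$, drawn with probability proportional to $w(D)=e^{-f(|D|)}$.

Random search is *complete* on a class of inputs if it almost surely returns UNSAT on each unsatisfiable member of the class.

Candidates are derivations, so a clause with several derivations is counted several times. This convention does not affect our counterexamples, in which different derivations yield inequivalent clauses.

We call a run *fair* if it returns UNSAT, or if the clause of every derivation that is enabled at some point is entailed by the state at that point or later. Runs that return SAT are fair.

## 3 Random Search as a Growth Process

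We use the standard embedding of a weighted random choice into continuous time [3]. Every derivation $D$ of size at least 2 has an independent Poisson clock of rate $w(D)\le1$. A candidate is added when its clock rings, and all other rings are ignored. Since the clocks are memoryless, the sequence of states is distributed as in Definition 1.

The same clocks drive a simpler process that ignores constraints, subsumption and conflicts. Derivations of size 1 are *born* at time 0. Any other derivation $D$ is born at the first ring of its clock after it has become enabled by derivations already born. For FE, this requires all subtrees below the root. For BE, it requires any one derivation from which $D$ arises in a single step. This defines the birth time $b(D)$ by induction on size.

The time that $D$ spends waiting for this ring is its *delay* $\xi_D$. The start of the wait depends only on the clocks of smaller derivations. Listing the derivations by size therefore shows that the delays are independent, and that $\xi_D$ is exponential with rate $w(D)$. The *explosion time* is

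$$\zeta=\inf\{s:\text{infinitely many derivations are born by time }s\}\in[0,\infty].$$

We need two facts about independent exponential variables.

- **(E1)** If $j$ variables have rates at most $w$, their sum is at most $s$ with probability at most $(sw)^j/j!$. Indeed, their joint density is at most $w^j$ on a simplex of volume $s^j/j!$.
- **(E2)** If $N$ variables have rates at least $w$, the least has mean at most $1/(Nw)$. If $\theta\le\frac12$ and $\theta N$ is a positive integer, the $\theta N$-th least has mean at most $2\theta/w$. Indeed, each of the first $\theta N$ gaps has mean at most $2/(Nw)$.

**Lemma 1.**

(a) *If $\zeta=\infty$ almost surely, then random search is almost surely fair.*

(b) *Suppose that no derivation has a clause entailed by the clauses of the other derivations, and that a state has a conflict exactly when it contains a given derivation $D^*$. Then the search adds derivations at their birth times until it stops. If moreover $b(D^*)$ is at least the sum of the delays of $h$ fixed, distinct derivations, then for every $s>0$,*

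$$\Pr[\mathrm{UNSAT}]\le\Pr[\zeta>s]+s^h/h! .$$

*Proof.* (a) By induction on size, no derivation is added before it is born. In an infinite run, the times of the steps therefore tend to infinity. Let $D$ be enabled at some point. Almost surely its clock rings later. At that moment $D$ has already been added, or is added, or is subsumed. In each case its clause is entailed.

(b) Every enabled derivation is a candidate. By induction on the number of steps, the state thus consists of the derivations born so far. If $D^*$ is added, only finitely many births precede it, so $b(D^*)\le\zeta$. Then either $\zeta>s$ or $b(D^*)\le s$, and (E1) bounds the probability of the latter. ∎

## 4 Random Forward Execution

The answer for FE depends on the shape of the clauses in the same way as the classical notion of an expansive grammar [4].

**Definition 2.** The *skeleton* of an input is the list of its facts and rules with arguments and constraints erased. A rule is *usable* if each of its body predicates is the root predicate of some forward derivation. The relation "*depends on*" is the reflexive and transitive closure of the relation between the head predicate of a usable rule and its body predicates. The skeleton is *expansive* if some usable rule with head predicate $P$ has two body atoms whose predicates both depend on $P$.

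Linear clauses are not expansive, and neither is a loop that calls a non-recursive procedure. The example in Section 1.1 is expansive.

### 4.1 Refutational Completeness of Random FE

The first lemma is the completeness theorem of [1], restated for our notion of fairness.

**Lemma 2.** *A fair run of FE on an unsatisfiable input returns UNSAT.*

*Proof.* Suppose it does not. Let $I$ consist of the ground instances of all facts in the states of the run. Then $I$ satisfies every state.

Take a ground rule instance whose body lies in $I$. Its head is an instance of a fact that is present or enabled in some state. By fairness, some state entails this fact, so the head lies in $I$. Thus $I$ satisfies the rules. No state has a conflict, so $I$ also satisfies the goals, a contradiction. ∎

It remains to exclude explosion. For a set $\mathcal D$ of derivations, let $\mathcal D(s)$ be the set of members born by time $s$, and put

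$$Z(\mathcal D,\lambda)=\sum_{D\in\mathcal D}e^{\lambda|D|}.$$

A derivation may contain the same subtree many times, so the delays at its nodes need not be independent. Along a single path they are, and the next lemma uses only this.

**Lemma 3.** *Let $\mathcal D$ be a set of forward derivations that contains the input facts and is closed under subtrees. Let $\mathcal E$ be disjoint from $\mathcal D$. Suppose that in each member of $\mathcal E$, the nodes whose subtrees lie outside $\mathcal D$ form a path from the root, and that these subtrees have weight at most $w$. Then, conditionally on the delays in $\mathcal D$, the expectation of $Z(\mathcal E(s),\lambda)$ is at most*

$$\exp\Bigl(s\,w\,r(\Delta+1)\,e^{\lambda}\,\bigl(1+Z(\mathcal D(s),\lambda)\bigr)^{\Delta}\Bigr).$$

*Proof.* The delays in $\mathcal D$ determine $\mathcal D(s)$. Let $D\in\mathcal E$ have a path of $j$ nodes. If $b(D)\le s$, then all subtrees hanging off the path lie in $\mathcal D(s)$, and the delays of the $j$ subtrees on the path sum to at most $s$. These $j$ subtrees are distinct and lie outside $\mathcal D$. By (E1), the second event has conditional probability at most $(sw)^j/j!$.

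To specify $D$, choose for each path node a rule, the position of the next path node (or none), and at most $\Delta$ side subtrees from $\mathcal D(s)$. Summed over these choices, $e^{\lambda|D|}$ contributes at most $A^j$, where $A=r(\Delta+1)e^\lambda(1+Z(\mathcal D(s),\lambda))^\Delta$. Finally, $\sum_j(swA)^j/j!\le e^{swA}$. ∎

**Proposition 4.** *If the skeleton is not expansive, then $\zeta=\infty$ almost surely, for every penalty.*

*Proof.* Fix $s$. We show by induction along the dependency order that each class $\Pi$ of mutually dependent predicates has finitely many derivations born by time $s$, almost surely.

Let $\mathcal D$ consist of the input facts and all derivations of predicates outside $\Pi$ on which $\Pi$ depends. By induction, $\mathcal D(s)$ is almost surely finite. Let $\mathcal E$ consist of the remaining derivations with root predicate in $\Pi$. A usable rule with head in $\Pi$ has at most one body atom in $\Pi$. Hence Lemma 3 applies with $w=1$ and $\lambda=0$, and $|\mathcal E(s)|$ has finite conditional expectation. ∎

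For expansive skeletons, the idea is as follows. There are $e^{O(n)}$ derivations of size about $n$. Combining them in pairs doubles both the size and the logarithm of their number, so the entropy per node stays the same. The penalty removes about $f(n)/n$ of this entropy at each doubling. If these losses have a divergent sum, the entropy runs out.

Write $f_k=f(2^k)$. Since $f$ is non-decreasing, $\sum_nf(n)/n^2$ and $\sum_kf_k/2^k$ converge or diverge together.

**Proposition 5.** *If $\sum_nf(n)/n^2=\infty$, then $\zeta=\infty$ almost surely, for every skeleton.*

*Proof.* Fix $s>0$ and $0<\varepsilon<1$. Let $\mathcal A_k$ be the set of derivations born by time $s$ whose size lies in $[2^k,2^{k+1})$. Put

$$M=\exp\bigl(sr(\Delta+1)3^{\Delta+1}\bigr),\qquad\gamma_k=\frac{f_k}{2\Delta\,2^k},\qquad\delta_k=2^{-k}\ln\frac{4^kM}{\varepsilon}.$$

Then $\sum\gamma_k=\infty$ and $\sum\delta_k<\infty$. Define $\mu_0=-\ln r$ and, for $k\ge1$,

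$$\lambda_k=\min(1,\ \mu_{k-1}+\gamma_k),\qquad\mu_k=\lambda_k-\delta_k .$$

We claim that, with probability at least $1-\varepsilon$,

$$Z(\mathcal A_k,\mu_k)\le2^{-k}\quad\text{for all }k\ge0.\tag{1}$$

For $k=0$ this holds because there are at most $r$ input facts. Let $k\ge1$, and condition on the delays of the derivations of size below $2^k$. Suppose that (1) holds for all $j<k$. Monotonicity of $f$ gives

$$\lambda_k-\mu_j\le\sum_{i=j+1}^k\gamma_i\le\frac{f_k}{2\Delta\,2^j}.$$

Members of $\mathcal A_j$ have size below $2^{j+1}$, so

$$U:=\sum_{j<k}Z(\mathcal A_j,\lambda_k)\le e^{f_k/\Delta}\sum_{j<k}2^{-j}\le2e^{f_k/\Delta}.$$

Hence $(1+U)^\Delta\le3^\Delta e^{f_k}$.

A tree of size below $2^{k+1}$ has no two disjoint subtrees of size at least $2^k$. So Lemma 3 applies, with $\mathcal D$ the derivations of size below $2^k$, with $\mathcal E$ those of size in $[2^k,2^{k+1})$, and with $w=e^{-f_k}$. As $e^{\lambda_k}\le3$, the conditional expectation of $Z(\mathcal A_k,\lambda_k)$ is at most $M$.

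By Markov's inequality, $Z(\mathcal A_k,\lambda_k)\le2^kM/\varepsilon$ except with conditional probability $\varepsilon2^{-k}$. In that case

$$Z(\mathcal A_k,\mu_k)\le e^{-\delta_k2^k}\cdot 2^kM/\varepsilon=2^{-k}.$$

Summing the failure probabilities over $k\ge1$ proves the claim.

Next, $\lambda_k=1$ infinitely often. Otherwise $\mu_k=\mu_{k-1}+\gamma_k-\delta_k$ for all large $k$, so $\mu_k\to\infty$, contradicting $\mu_k\le1$. Choose $k_1\ge1$ with $\lambda_{k_1}=1$ and $\sum_{i\ge k_1}\delta_i\le1$. Since $\lambda_k\ge\mu_{k-1}$ for all $k$, we have $\mu_k\ge0$ for all $k\ge k_1$.

For these $k$, (1) gives $|\mathcal A_k|\le2^{-k}<1$, so $\mathcal A_k$ is empty. Thus only finitely many derivations are born by time $s$, with probability at least $1-\varepsilon$. Both $s$ and $\varepsilon$ were arbitrary. ∎

### 4.2 Incompleteness of Random FE

For the converse, we keep only the fastest derivations at each scale and show that enough of them survive.

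**Proposition 6.** *If the skeleton is expansive and $\sum_nf(n)/n^2<\infty$, then $\zeta<\infty$ almost surely.*

*Proof.* Start from the rule given by Definition 2, with head predicate $P$. Follow a dependency chain back to $P$ from each of the two body atoms, and close all other body atoms with fixed derivations, called side trees. The result is a context $K[\cdot,\cdot]$ with $q$ nodes, root predicate $P$, and two holes for $P$-derivations. Let $K_1[\cdot],\dots,K_\ell[\cdot]$, with $\ell\ge0$, be the distinct one-hole contexts rooted at nodes strictly between the root and a hole.

Take a $P$-derivation $D_0$, and define

$$Y_0=\{K[K[D_0,D_0],D_0],\ K[D_0,K[D_0,D_0]]\},\qquad Y_{k+1}=\{K[D,D']:D,D'\in Y_k\}.$$

The set $Y_k$ has $2^{2^k}$ members. They all have the same size $n_k>q$, where $n_{k+1}=2n_k+q$, so $n_k=O(2^k)$.

Put $t_k=k+1+\lceil2f(n_{k+1})\rceil$. The hypothesis on $f$ gives $\sum t_k/2^k<\infty$. Choose $k_0$ such that

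$$(2\ell+1)\sum_{k\ge k_0}t_k2^{-k-1}\le1 .$$

The integers defined by $a_{k_0}=2^{k_0}$ and $a_{k+1}=2a_k-(2\ell+1)t_k$ are then all non-negative, as dividing the recurrence by $2^{k+1}$ shows.

We select subsets $X_k\subseteq Y_k$ with $2^{a_k}$ members, starting from $X_{k_0}=Y_{k_0}$. Round $k$ makes $\ell+1$ selections.

1. For $i=1,\dots,\ell$ in turn, keep the fraction $2^{-t_k}$ of the remaining $D\in X_k$ for which $K_i[D]$ has the least delay. This leaves $2^{a_k-\ell t_k}$ derivations. The exponent is non-negative, since it equals $(a_{k+1}+t_k)/2$.
2. Form $K[D,D']$ for all ordered pairs of these, and keep the fraction $2^{-t_k}$ with the least delay. This is $X_{k+1}$.

No delay is inspected twice. Indeed, the derivations inspected in round $k$ have sizes in $(n_k,n_{k+1}]$, and only those in step 2 have size $n_{k+1}$. Moreover, $K_i[D]$ determines $D$ and $i$, because $D$ is its only subtree of size $n_k$.

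So each selection is made among delays independent of all earlier selections. By (E2), the largest delay it keeps has mean at most

$$2\cdot2^{-t_k}e^{f(n_{k+1})}\le2^{-k}.$$

Let $T_k$ be the latest birth time among $X_k$ and the side trees. Then $T_{k+1}-T_k$ is at most the sum of these $\ell+1$ largest delays. Hence $\sup_kT_k-T_{k_0}$ has finite mean. Every $X_k$ is non-empty, so $\zeta\le\sup_kT_k<\infty$ almost surely. ∎

**Theorem 7.** *Let $f$ be a penalty and $\mathcal S$ a skeleton.*

(a) *If $\mathcal S$ is not expansive, or if $\sum_nf(n)/n^2=\infty$, then random FE is complete on inputs with skeleton $\mathcal S$, for every background theory and subsumption test.*

(b) *Otherwise, for every $\varepsilon>0$ there is an unsatisfiable LIA input with skeleton $\mathcal S$ on which random FE returns UNSAT with probability below $\varepsilon$, for every subsumption test.*

*Proof.* Part (a) follows from Propositions 4 and 5 and Lemmas 1(a) and 2.

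For (b), number the clauses of $\mathcal S$ by $0,\dots,p-1$, where $p\ge2$, and make all predicates binary. If clause $c$ has head $P$ and body $Q_1,\dots,Q_n$ with $n\ge0$, turn it into

$$P(x,y_n)\leftarrow Q_1(y_0,y_1)\land\dots\land Q_n(y_{n-1},y_n)\land y_0=px+c.\tag{2}$$

By induction, a derivation $D$ yields the fact $P(x,\,p^{|D|}x+v_D)$, where the $|D|$ base-$p$ digits of $v_D$ list the clauses of $D$ in preorder. This list determines $D$. Hence the ground atom $P(1,p^{|D|}+v_D)$ is an instance of the fact of $D$ and of no other derived fact. In particular, no derived fact is entailed by the others.

Choose a derivation $D^*$ that has a path of $h$ rule nodes, and add the goal that forbids its ground atom. Lemma 1(b) bounds the probability of UNSAT by $\Pr[\zeta>s]+s^h/h!$. By Proposition 6, the first term is small for large $s$. It does not depend on $D^*$, so we can then make the second term small by choosing $h$ large. ∎

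### 4.3 Height Penalties and Running Time

One might penalize height instead of size. The weight $2^{-\text{height}}$ is the analogue of KLEE's random path selection [2]. It does not help: the derivations inspected in round $k$ of Proposition 6 have height $O(k)$, so the proof goes through with $t_k=O(k)$. Theorem 7(b) therefore holds for this weight on every expansive skeleton.

Even where uniform search is complete, it can be extremely slow. Let $\mathrm{tow}_0(M)=M$ and $\mathrm{tow}_{i+1}(M)=2^{\mathrm{tow}_i(M)}$.

**Proposition 8.** *For every $h\ge1$ there is a non-expansive LIA input, refutable in one step, with the following property. For every integer $M\ge4$, uniform FE takes more than $\mathrm{tow}_h(M)$ steps with probability at least $\frac12e^{-2M-8h}$.*

*Proof.* Take one fact for each of $Q,P_0,\dots,P_h$, and the rules $Q\leftarrow Q$, $P_0\leftarrow P_0$ and $P_i\leftarrow P_i\land P_{i-1}$ for $1\le i\le h$. Use the constraints (2), and let the goal single out the $Q$-derivation $D^*$ of size 2. By Lemma 1(b), the search follows the births.

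The first $M$ derivations of $P_0$ are born within expected time $M$. Suppose $N\ge4$ derivations of $P_{i-1}$ have been selected. Starting from the fact for $P_i$, repeat the following $N$ times: combine each current $P_i$-derivation with each of the $N$ selected ones, and keep the fraction $2/N$ with the least delay.

Each repetition inspects fresh delays and doubles the number of derivations kept. By (E2), it costs expected time at most $4/N$. So $2^N$ derivations of $P_i$ are born within a further expected time of 4.

By Markov's inequality, $\mathrm{tow}_h(M)$ derived facts for $P_h$ are born by time $2M+8h$ with probability at least $\frac12$. Independently, $D^*$ is still unborn at that time with probability $e^{-2M-8h}$. ∎

## 5 Random Backward Execution by Hyper-SLD Resolution

### 5.1 Fair Backward Runs

We first isolate what a backward calculus needs in order to be complete under subsumption, since Section 6 uses this again.

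For a goal $G$, let $[G]$ be the family of bodies of its ground instances. A set of goals *covers* a finite set $S$ of ground atoms if $S$ includes a member of $[G]$ for one of these goals $G$. Reading $S$ as an interpretation shows that a set of goals entails a goal $G'$ exactly when it covers every member of $[G']$.

Let $\mathcal B_0$ be the family of finite sets covered by the input goals, and define

$$\mathcal B_{n+1}=\mathcal B_n\cup\{S:\ S\cup\{a\}\in\mathcal B_n\text{ for some ground rule instance }a\leftarrow B\text{ with }B\subseteq S\}.$$

Each $\mathcal B_n$ is closed under finite supersets. The input is unsatisfiable exactly when $\mathcal B=\bigcup_n\mathcal B_n$ contains a set of ground instances of input facts.

**Definition 3.** A backward calculus is *adequate* if every goal $G$ has finitely many resolvents and the following hold.

- **(B1)** If $a\in S\in[G]$ and $a\leftarrow B$ is a ground rule instance, then $(S\setminus\{a\})\cup B\in[G']$ for some resolvent $G'$ of $G$.
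- **(B2)** If $[G]\subseteq\mathcal B_n$ and $G'$ is a resolvent of $G$, then $[G']\subseteq\mathcal B_{n'}$ for some $n'$.

Hyper-SLD resolution is adequate. For (B1), resolve all atoms of $G$ that evaluate to $a$, using the same rule. For (B2), take $n'=n+j$ when $j$ atoms are resolved.

**Lemma 9.** *Consider a fair run of an adequate calculus.*

(a) *The run returns UNSAT if and only if the input is unsatisfiable.*

(b) *If the input is satisfiable and the subsumption test is complete, the run returns SAT if and only if $\mathcal B=\mathcal B_n$ for some $n$.*

*Proof.* We claim that, unless the run returns UNSAT, each $\mathcal B_n$ is covered by some state. The initial state covers $\mathcal B_0$. Suppose a state $X$ covers $\mathcal B_n$. By fairness, some state $X'\supseteq X$ entails all the finitely many resolvents of $X$.

Let $S\in\mathcal B_{n+1}\setminus\mathcal B_n$, with witness $a\leftarrow B$. Then $S\cup\{a\}$ includes some $S'\in[G]$ for a goal $G$ of $X$. If $a\notin S'$, then $X$ covers $S$. Otherwise, by (B1), $X'$ covers $(S'\setminus\{a\})\cup B$, which is a subset of $S$. This proves the claim.

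For (a), the claim produces a conflict on every unsatisfiable input. Conversely, by (B2), states cover only members of $\mathcal B$, so a conflict implies unsatisfiability.

For (b), suppose the run returns SAT. By the claim, its last state covers $\mathcal B$. By (B2), it covers only members of a single $\mathcal B_n$, so $\mathcal B=\mathcal B_n$. Conversely, suppose $\mathcal B=\mathcal B_n$. Some state then covers $\mathcal B$, and by (B2) it entails all its resolvents. As the test is complete, no candidate remains. ∎

### 5.2 Refutational Completeness of Random BE

A single hyper-SLD step can choose a rule for every open atom at once. It thereby creates fresh entropy proportional to the size of the goal, and a linear penalty cannot always absorb this.

**Theorem 10.** *Let $f$ be a penalty.*

(a) *If $f(n)/n$ is unbounded, then random BE is complete on all inputs, for every background theory and subsumption test.*

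(b) *Otherwise, for every $\varepsilon>0$ there is an unsatisfiable LIA input, with one predicate and at most two atoms per body, on which random BE returns UNSAT with probability below $\varepsilon$, for every subsumption test.*

*Proof.* (a) A derivation of size $n$ has at most $\Delta n$ open atoms, so a step multiplies the size by at most $\Delta+1$. A derivation is determined by its preorder word, with an extra symbol for open atoms. With a padding symbol, this shows that there are at most $(r+2)^{\Delta n+1}$ derivations of size at most $n$.

Let $m\ge2$, and suppose a derivation of size at least $m$ is born by time $s$. Tracing back through the derivations that enabled it, we find one of size in $[m,(\Delta+1)m)$ that is born by time $s$. Its delay is at most $s$. By (E1) and a union bound, this has probability at most

$$s\,e^{-f(m)}(r+2)^{\Delta(\Delta+1)m+1}.$$

The infimum of this bound over $m$ is zero. Hence $\zeta=\infty$ almost surely, and Lemmas 1(a) and 9(a) apply.

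(b) Let $f(n)\le\beta n$ for all $n$, and choose an integer $p\ge2e^{2\beta}$. Take the goal $\bot\leftarrow P(1)$ and the rules

$$P(x)\leftarrow P(2px+2i)\land P(2px+2i+1),\qquad0\le i<p .$$

Each derivation $D$ yields a goal equivalent to a ground goal, with body $S(D)$ say. Consider an open atom lying below $d$ rule nodes. In base $2p$, its argument is a 1 followed by $d$ digits, which record the rule used and the side taken at each of those nodes.

Thus $S(D)$ determines $D$. Moreover, the numbers $2^{-d}$ sum to 1 over $S(D)$, because the tree is binary. Consequently $S(D)\subseteq S(D')$ only if $D=D'$, and no derived goal is entailed by the others.

To see that the process explodes, let $D_0$ be the input goal. Suppose $D_k$ has size $2^k$ and $2^k$ open atoms. There are $p^{2^k}$ ways to expand all of them in one step, and each result has size $2^{k+1}$. Let $D_{k+1}$ be the result with the least delay. These delays have not been inspected before, so (E2) gives

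$$\mathbb E\,\xi_{D_{k+1}}\le(e^{2\beta}/p)^{2^k}\le2^{-2^k}.$$

Since $b(D_{k+1})\le b(D_k)+\xi_{D_{k+1}}$, we obtain $\zeta<\infty$ almost surely.

Finally, let $D^*$ be a chain of $h$ rule nodes below the goal, and take the atoms of $S(D^*)$ as the input facts. A state has a conflict exactly when it contains $D^*$. A chain grows by one node per step, so $b(D^*)$ is a sum of $h$ delays. The law of $\zeta$ does not depend on the facts. Apply Lemma 1(b), first with $s$ large and then with $h$ large. ∎

## 6 Random Backward Execution by Merging SLD Resolution

Returning to plain SLD resolution would reduce the branching, but it would lose completeness under subsumption.

**Example 1.** Consider the unsatisfiable clauses

$$\bot\leftarrow P(x)\land P(y),\qquad P(x)\leftarrow Q(x),\qquad Q(x)\leftarrow x=0 .$$

Both SLD resolvents of the goal still contain a $P$-atom, so the goal entails them. With a complete subsumption test, the search would wrongly return SAT.

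Condition (B1) shows what is missing. A step must be able to remove all occurrences of *one* ground atom. Hyper-SLD resolution achieves this by enumerating all sets of occurrences. We leave that choice to the constraint instead, which amounts to building factoring [6] into the step.

**Definition 4.** Choose an atom $P(\bar x)$ of a goal, and write the goal as

$$\bot\leftarrow P(\bar x)\land P(\bar x_1)\land\dots\land P(\bar x_m)\land A\land\varphi,$$

where $A$ contains no $P$-atom. Choose a rule $P(\bar z)\leftarrow B\land\psi$, renamed apart, and let $\chi$ be $\varphi\land\psi\land\bar x=\bar z$. With fresh tuples $\bar y_j$, the *merging SLD resolvents* are

$$\bot\leftarrow A\land B\land\chi\land\bigwedge_{j}\bar x_j=\bar x,\tag{3}$$

$$\bot\leftarrow\bigwedge_jP(\bar y_j)\land A\land B\land\chi\land\bigwedge_j(\bar x_j=\bar x\lor\bar y_j=\bar x_j).\tag{4}$$

For $m=0$ the two coincide and count as one. The algorithm ME is BE with this rule in place of hyper-SLD resolution. A derivation of ME is an input goal followed by a sequence of inferences, and its size is one plus the length of the sequence.

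A goal with $n$ atoms, each matched by $p$ rules, has $(p+1)^n-1$ hyper-SLD resolvents but at most $2pn$ merging SLD resolvents. The price is the disjunctions in (4). In Example 1, resolvent (3) is equivalent to $\bot\leftarrow Q(x)$, which conflicts with the fact.

We use the following result of Pemantle and Peres [5, Theorem 3]. Let each vertex at distance $n-1$ from the root of a tree have $g(n)$ children, where $g$ is non-decreasing. Give the edges independent exponential passage times of rate 1. If $\sum1/g(n)=\infty$, then almost surely only finitely many vertices are reached in any finite time.

**Theorem 11.** *For every penalty, background theory and subsumption test, random ME is complete on all inputs. If the test is complete, then random ME almost surely returns SAT on each input on which fair runs of BE do, and on no other input.*

*Proof.* We first show that the calculus is adequate.

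For (B1), take an assignment that gives the goal the body $S$ and the chosen atom the value $a$. Extend it according to the rule instance $a\leftarrow B$. If every $\bar x_j$ equals $\bar x$, then (3) has the body $(S\setminus\{a\})\cup B$. Otherwise, fix $k$ with $\bar x_k\ne\bar x$. Put $\bar y_j=\bar x_j$ when $\bar x_j\neq\bar x$, and $\bar y_j=\bar x_k$ when $\bar x_j=\bar x$. Then (4) has this body.

For (B2), let $S$ be the body of a ground instance of (3) or (4), and let $a$ be the value of $P(\bar x)$. The assignment also gives a rule instance $a\leftarrow B$ with $B\subseteq S$. Each $P(\bar x_j)$ either equals $a$ or belongs to $S$. So $S\cup\{a\}$ includes a member of $[G]$, and $n'=n+1$ works.

Section 3 applies to ME unchanged. The derivations from each input goal form a tree. A derivation of size $n$ has at most $\Delta n$ atoms, and hence at most $2r\Delta n$ children. All rates are at most 1, so the process is no faster than that of Pemantle and Peres with $g(n)=2r\Delta n$. Therefore $\zeta=\infty$ almost surely, and by Lemma 1(a) random ME is almost surely fair.

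Both assertions now follow from Lemma 9, since the condition $\mathcal B=\mathcal B_n$ does not depend on the calculus. ∎

On linear inputs ME and BE coincide, so random BE is complete there for every penalty. The table summarizes the results for unrestricted inputs.

| Calculus | Complete if and only if | $f=0$ | $f(n)=\beta n$, $\beta>0$ |
|---|---|---|---|
| FE | $\sum f(n)/n^2=\infty$ | no | yes |
| BE | $\sup f(n)/n=\infty$ | no | no |
| ME | always | yes | yes |

## 7 Related Work

### 7.1 Randomized Search and Horn Clauses

The algorithms FE and BE, and their completeness under fair strategies, are due to [1]. Lemmas 2 and 9(a) adapt those results. Random choice is used in symbolic execution [2] and has been studied experimentally in saturation provers [8]. We know of no earlier characterization of the random strategies that are complete for these calculi.

The closest result in spirit is by Dal Lago and Vanoni [7]. They show that choosing a redex uniformly in the λ-calculus need not normalize in finite expected time, and they give a biased strategy that does.

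Expansiveness comes from the theory of derivation-bounded grammars [4]. The related notion of tree dimension has been applied to CHCs by Kafle, Gallagher and Ganty [9].

### 7.2 Explosion and Nearly Additive Sequences

Pemantle and Peres [5] characterize explosion on spherically symmetric trees. Besides using their theorem in Section 6, we follow their greedy choice of the fastest child in Theorem 10(b).

Steel, Hordijk and Kauffman [10] show that a population whose members combine to form new members explodes. This is the mechanism behind Section 1.1. Their rates depend on the number of items combined and not on the sizes of the items, so their model has no counterpart of the threshold in Theorem 7.

The condition $\sum f(n)/n^2<\infty$ also appears in de Bruijn and Erdős's extension of Fekete's lemma to nearly subadditive sequences [11], where Füredi and Ruzsa showed it to be best possible [12]. It arises there, as here, from losing about $f(n)/n$ per doubling. Our proofs do not use those results.

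## 8 Conclusion

On non-linear clauses, random symbolic execution can miss a short refutation forever. We determined exactly which non-decreasing size penalties prevent this for FE and BE, and gave a backward rule that needs no penalty.

The results concern purely random strategies. Choosing the oldest candidate at regular intervals, or restarting with growing step limits, is the usual way to guard against starvation, and is outside our model. Almost-sure completeness also says little about speed, as Proposition 8 shows. It remains open which penalties give a finite expected time to refutation, and whether the smaller branching of ME outweighs its more complex constraints in practice.
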